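# Monitoring Tree Ensembles: From Loss Explanations to the Limits of Locating One Faulty Feature

Claude

*Autonomous unpublished manuscript*

**One sentence summary:** Matching worst-case bounds on how many features must stay under suspicion when one faulty feature changes the squared error of a bounded tree ensemble of unrestricted size.

## Abstract

Lundberg et al. proposed plotting the SHAP values of a tree model's loss to find the feature that is damaging a deployed model. We determine how precisely any method can do this. We consider depth-$D$ ensembles on $M$ features, with predictions and labels in $[0,1]$, squared loss, an arbitrary data distribution, and one arbitrarily corrupted feature that changes the mean loss by at least $1/8$. There are three main results: 1) Given $n\ge (D\log M)^4$ samples from before and after the fault, a polynomial time algorithm lists $O(D+D^2/\log n)$ features that include the faulty one with probability $2/3$. 2) If $M\ge 2D^2$ and the number of trees is unrestricted, no method can shorten this list by more than a constant factor. In our main example a single sample reveals that a fault has occurred, while its location stays hidden. 3) For random forests, polynomially many samples give a list of $2D$ features, which is optimal at high confidence. In contrast, the change in mean loss SHAP value can rank the faulty feature last, even for trees of depth one.

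## 1 Introduction

A deployed model reads its inputs from a data pipeline, and pipelines break. Fields are left blank, codes are swapped, and units change. The model's loss may show that something has gone wrong, but an engineer also needs to know which field to inspect. Lundberg et al. [1] addressed this by using TreeExplainer to divide the loss of each prediction among the features. Their monitoring plots exposed both planted and real errors in a hospital model of procedure duration.

We know of three approaches to locating such errors: 1) tracking feature attributions over time [1–4]; 2) attributing a change in performance to estimated shifts in the features [5]; and 3) testing the input distribution directly [6,7] (Methods 1). To our knowledge, none has been shown to return a short list of suspects for arbitrary distributions and faults. Nor has it been known how short such a list could be.

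We answer this question for one faulty feature, squared loss, and depth-$D$ ensembles with predictions and labels in $[0,1]$. Below, $n$ is the sample size and $\Delta$ is the change in mean loss.

1. *A short list can always be found.* For any $\ell\ge 2D$, a list of $\ell$ features that contains the faulty one with probability $2/3$ can be computed from $\exp(O(D^2/\ell))\cdot O(\ell\log M)/\Delta^2$ samples (Theorem 1).

2. *The exponent $D^2/\ell$ cannot be improved.* A very large ensemble of depth $O(\sqrt{\ell\log(2\ell n)})$ can hide a fault among $4\ell$ features from every method that uses $n$ samples. This holds even though the fault raises the loss of every prediction from $0$ to more than $0.9$ (Theorem 2). This construction is our main technical contribution.

3. *Random forests are easier to monitor than general sums of trees.* For an average of $[0,1]$-valued trees, $O(D^3\log M)/\Delta^2$ samples give a list of $2D$ features. No sample size permits a shorter list at high confidence (Theorem 3).

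## 2 Results

### 2.1 A monitor can be judged by the length of its list

We call feature $i$ *faulty* if the joint distribution of the label and the other features is the same before and after deployment. This covers any rewriting of one column, whether random or deterministic, and whether or not it depends on the other columns. The *harm* of the fault is the absolute change in mean loss.

A *monitor* receives the model and labeled samples from both periods, and returns a list that should contain the faulty feature (Methods 2). Any rule for reading SHAP monitoring plots is a monitor. So is any procedure that ignores explanations and works on the raw data.

### 2.2 Mean loss explanations can blame every feature except the faulty one

The natural way to read monitoring plots is to look for the feature whose mean attribution moves most. With correlated features this can fail, even for a perfectly accurate sum of stumps. In Methods 3 one field is left blank. Its mean attribution stays exactly where it was, while those of all $M-1$ intact features rise.

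The reason is that a SHAP value averages over coalitions, and the coalitions used for an intact feature often contain the faulty one.

### 2.3 Clearing features gives a short list for every distribution

The same coalitions can be used in a different way. Replace a set $S$ of features by fixed reference values and compare the resulting mean loss in the two periods. If $S$ contains the faulty feature, the two means agree. A significant difference therefore clears every feature in $S$.

This difference is a polynomial of degree at most $2D$ in the indicator of $S$, and its magnitude at $S=\emptyset$ is the harm. Such a polynomial cannot be tiny on all nonempty subsets of a large set of suspects. So while many suspects remain, one of them can be cleared (Methods 4). The argument does not depend on the number of trees.

### 2.4 Large ensembles can hide a fault among nearly $D^2$ features

With exact knowledge of both distributions, $2D$ suspects always suffice. One might expect a moderate sample to give $O(D)$ as well. It does not: for harm at least $1/8$, $M\ge2D^2$, $n\ge(D\log M)^4$, and any number of trees, the optimal list length is

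$$\Theta\!\left(D+\frac{D^2}{\log n}\right)$$

(Corollary 1). In the worst case, reaching $O(D)$ suspects takes $2^{\Omega(D)}$ samples.

The construction starts with random integers that have a fixed sum. Adding one to any of them changes the sum, and reveals almost nothing about which was changed. Stumps can compute the sum, but the sum is huge on inputs outside the data distribution. The difficulty is to keep the model bounded there while using little depth.

We attach to each integer a certificate that can be checked against the others in pairs. The certificates reveal nothing more about the location of the fault. They also force most of the resulting compatibility graphs to be *chordal*, on every possible input. On a chordal graph with $m$ vertices, completeness can be tested by counting cliques of size about $\sqrt m$. Shallow trees can therefore switch the sum off wherever it is out of range (Methods 5).

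### 2.5 Random forests need only $2D$ suspects

That example relies on cancellation between trees with very large leaf values, and this is unavoidable. Let $\Lambda$ be the sum, over trees, of the largest absolute leaf value. A second monitor reads the decision paths and reaches $2D$ suspects with a sample size polynomial in $\Lambda$, $D$, $\log M$ and $1/\Delta$ (Methods 6). A random forest, meaning an average of $[0,1]$-valued trees, has $\Lambda\le1$.

## 3 Discussion

For bounded ensembles under squared loss, noticing a fault and locating it can have very different costs. Loss explanations can be replaced by a monitor with a guarantee for every distribution, and our lower bound shows where such improvements must stop.

The lower bound concerns guarantees in terms of depth. Its ensemble is finite but enormous, and we do not claim that a training algorithm would produce it. For models with moderate $\Lambda$, Theorem 3 is the relevant result. We leave open the optimal list length for ensembles of limited size with large $\Lambda$, for several unrelated faults, and for other losses.

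# Methods

## Methods 1: Previous monitoring methods and sources of the techniques

The monitoring plots of [1] use Independent Tree SHAP together with the Deep SHAP rescaling rule. Loss attributions were developed further in [2], and attributions of predictions have been used to detect drift [3,4]. Decker et al. [5] attribute changes in performance to feature shifts. Kulinski et al. [6] locate shifts with conditional distribution tests, and Barrabés et al. [7] use trained discriminators. Our notion of a fault is close to those of [6,7], except that it includes the label.

The upper bound uses symmetrization [8] in the way that Nisan and Szegedy [9] used it to bound sensitivity by degree, together with the small-error bounds of [10,11]. Bogdanov et al. [12] connected polynomial approximation with secret sharing. Exactly indistinguishable faults, however, cannot give more than $2D$ suspects here, so our example must exploit approximate indistinguishability.

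The example begins with standard additive secret sharing over the integers. Using pigeonhole labels to forbid unwanted cliques follows Hodkinson and Otto [13]. Breaking chordless cycles with one bit per cycle is a device of Hubička, Konečný and Nešetřil [14]. On a four-cycle, our random choice of these bits is the Popescu–Rohrlich box [15]. The high-dimensional complexes without short chordless cycles of [16] suggested that such an example could exist. What we add is the use of these devices to build bounded functions of low degree.

## Methods 2: Faults, monitors and polynomials

Logarithms are base two, $[m]=\{1,\dots,m\}$, $D\ge1$ and $M\ge2$. The letter $C$ denotes an absolute constant that may change between statements.

A *bounded depth-$D$ ensemble* is a finite sum $f=\sum_t f_t$ of decision trees of depth at most $D$, with threshold splits, such that $f(x)\in[0,1]$ for every $x\in\mathbb R^M$. Labels lie in $[0,1]$, and the loss is $L(x,y)=(f(x)-y)^2$. Let $P$ and $Q$ be the laws of $(X,Y)$ before and after deployment.

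**Property 1 (Fault in feature $i$).** *The law of $(X_{-i},Y)$ is the same under $P$ and $Q$, where $X_{-i}$ omits feature $i$.*

The harm is $|E_QL-E_PL|$. A monitor is a possibly randomized procedure that receives $f$ and $n$ independent samples from each of $P$ and $Q$, and returns a set of features. Our monitors are also given a lower bound $\Delta$ on the harm.

In the upper bounds, a known group of columns may be treated as one feature, since a decision path meets at most $D$ groups. This covers a swap of two room labels within a one-hot encoding, as in the experiment of [1].

We use the following published result [10,11]. For $2^{-m}\le\varepsilon\le1/3$, the least degree of a real polynomial within $\varepsilon$ of the OR function at every point of $\{0,1\}^m$ is $\Theta(\sqrt{m\log(1/\varepsilon)})$.

**Lemma 1.** *There is an absolute constant $C_0$ such that the following hold.*

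*(a) If $q$ is a real polynomial of degree at most $d<m$, then*
$$\max_{k\in[m]}|q(k)|\ \ge\ \exp\!\big(-C_0(1+d^2/m)\big)\,|q(0)|.$$

*(b) For $0<\varepsilon\le1/3$ there is a polynomial $p$ of degree at most $C_0\sqrt{m\log(1/\varepsilon)}$ with $p(0)=1$ and $|p(k)|\le\varepsilon$ for all $k\in[m]$.*

*Proof.* (a) We may assume $q(0)=1$. Call the maximum $\varepsilon$. The $m$th finite difference of $q$ vanishes, so $\varepsilon>2^{-m}$. If $\varepsilon>1/3$ we are done. Otherwise $1-q(z_1+\dots+z_m)$ approximates OR within $\varepsilon$, so $\log(1/\varepsilon)=O(d^2/m)$.

(b) If $\varepsilon/2\ge2^{-m}$, approximate $1-\mathrm{OR}$ within $\varepsilon/2$, average over inputs of each Hamming weight, and divide by the value at zero. Otherwise take $p(k)=\prod_{j=1}^m(1-k/j)$. ∎

## Methods 3: A fault that mean loss explanations miss

For an additive model $f(x)=\frac12+\sum_jh_j(x_j)$ and a reference $x'$, the loss game is

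$$S\mapsto\Big(f(x')-y+\sum_{j\in S}\big[h_j(x_j)-h_j(x_j')\big]\Big)^2 .$$

Expanding the square shows that its Shapley values are

$$\big[h_j(x_j)-h_j(x'_j)\big]\,\big[f(x)+f(x')-2y\big]. \tag{1}$$

The second factor is the ratio of the change in loss to the change in output, extended by continuity. So the rescaling rule of [1] also gives (1). Let $\phi_j(x,y)$ be the average of (1) over references drawn from $P$, and put $\delta_j=E_Q\phi_j-E_P\phi_j$.

**Proposition 1.** *For every $M\ge2$ there are a bounded depth-one ensemble with $E_PL=0$ and a fault in feature 1 of harm $1/36$, such that $\delta_1=0$ and $\delta_j=1/(36(M-1))$ for all $j\ge2$.*

*Proof.* Let $X_1$ be a uniform sign. Given $X_1$, let the other features be independent signs with mean $X_1/2$. On $\{-1,0,1\}$ define

$$h_1(x_1)=-\frac{x_1}{6},\qquad h_j(x_j)=\frac{x_j}{3(M-1)}\quad(j\ge2),$$

and extend these to step functions with the same ranges. Set $Y=f(X)$. The fault replaces $X_1$ by $0$, so its harm is $E[h_1^2]=1/36$.

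Write $h=\sum_jh_j$, evaluated at the uncorrupted input. Each $h_j$ has mean zero, and $E[h_1h_j]=-1/(36(M-1))$ for $j\ge2$. Hence $E[h_1h]=0$.

Let tildes denote evaluation at the reported input. By (1), the mean attribution of feature $j$ is $E[\tilde h_j(\tilde h-2h)]-E[h_jh]$. After the fault, $\tilde h_1=0$ and $\tilde h=h-h_1$. Therefore $\delta_1=E[h_1h]=0$ and $\delta_j=-E[h_1h_j]$ for $j\ge2$. ∎

## Methods 4: The elimination monitor

**Theorem 1.** *Let $\ell\ge2D$ and $0<\beta\le1/2$. Suppose that*
$$n\ \ge\ C\exp(CD^2/\ell)\,\frac{\ell\log M+\log(1/\beta)}{\Delta^2}.$$
*For every bounded depth-$D$ ensemble, every $P$, and every fault in one feature with harm at least $\Delta$, Algorithm 1 returns at most $\ell$ features. They include the faulty feature with probability at least $1-\beta$.*

Fix any reference input. Let $x^S$ be $x$ with the features in $S$ replaced by their reference values, and define

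$$W(S)=E_QL(X^S,Y)-E_PL(X^S,Y)\in[-1,1].$$

Let $\widehat W(S)$ be the corresponding difference of sample means. Put

$$m=\ell+1,\qquad \tau=\frac{\Delta}{4}\exp\!\big(-C_0(1+4D^2/m)\big).$$

**Algorithm 1: Elimination by masking**

1. Start with all features as suspects.
2. While more than $\ell$ suspects remain:
   - Choose a set $J$ of $m$ suspects.
   - Draw $k$ uniformly from $[m]$, and then a uniform $k$-element set $S\subseteq J$. Repeat until $|\widehat W(S)|\ge\tau$. If $\lceil \frac{m}{2\tau}\log(2M/\beta)\rceil$ draws all fail, return the empty list.
   - Remove $S$ from the suspects.
3. Return the suspects.

*Proof of Theorem 1.* By Hoeffding's inequality and a union bound,

$$|\widehat W(S)-W(S)|<\tau\quad\text{for all }|S|\le m, \tag{2}$$

except with probability at most $2(M+1)^m\exp(-n\tau^2)\le\beta/2$. Assume (2). If $S$ contains the faulty feature, Property 1 gives $W(S)=0$. So that feature is never removed.

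Whether $x^S$ reaches a given leaf depends on the membership in $S$ of at most $D$ features. Expanding the squared loss shows that $W$ is a multilinear polynomial of degree at most $2D$ in the membership bits. A monomial in $t$ bits from $J$ has mean $\binom kt/\binom mt$ over the $k$-element subsets of $J$. The mean $q(k)$ of $W$ over those subsets is therefore a polynomial in $k$ of degree at most $2D<m$.

Since $|q(0)|\ge\Delta$, Lemma 1(a) gives some $k\in[m]$ with $|q(k)|\ge4\tau$. As $|W|\le1$, at least a $2\tau$ fraction of the $k$-element subsets have $|W(S)|\ge2\tau$. By (2), all of these pass the test.

Each draw thus succeeds with probability at least $2\tau/m$, and a round fails with probability at most $\beta/(2M)$. There are at most $M$ rounds. ∎

**Complexity analysis:** Each draw evaluates the model $2n$ times, and $m/\tau=O(n)$. The running time is polynomial in $n$, $M$ and the size of the model.

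## Methods 5: The lower bound for all monitors

**Theorem 2.** *For all integers $\ell,n\ge1$ there are a bounded ensemble on $m=4\ell$ features, of depth at most $C\sqrt{\ell\log(2\ell n)}$, and laws $P,Q_1,\dots,Q_m$ such that:*

1. *$Q_i$ is a fault in feature $i$.*
2. *The loss is always $0$ under $P$, and always exceeds $0.9$ under each $Q_i$.*
3. *Any monitor that uses $n$ samples from the deployment law and returns at most $\ell$ features omits $i$ with probability at least $1/2$ under $Q_i$, for some $i$. This holds even if the monitor knows $P,Q_1,\dots,Q_m$.*

We first build the distributions and then the model.

### Methods 5.1: Integer shares

Put $R=4n$ and $H=mR$. Draw $u_1,\dots,u_{m-1}$ independently and uniformly from $[R]$, and set $u_m=H-\sum_{j<m}u_j$. Let $u^{(i)}$ be $u$ with its $i$th entry increased by one. All entries lie in $[H+1]$.

The vector $u^{(i)}$ has sum $H+1$, so its first $m-1$ entries determine it. These entries are uniform on $[R]^{m-1}$ when $i=m$, and on a unit translate of that box otherwise. Hence, in total variation distance between laws,

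$$d_{\rm TV}\big(u^{(i)},u^{(m)}\big)\le 1/R. \tag{3}$$

### Methods 5.2: Certificates

We define finite alphabets at levels $r=0,1,\dots,N$, with $N$ chosen later. Each feature has its own alphabet at each level. Two symbols at the same level, belonging to different features, are either *compatible* or not.

**Level zero.** Let $K=m(H+1)-H$. A symbol is a pair of sets

$$A\subseteq[H+1],\qquad B\subseteq[K],\qquad |A|+|B|=H+1.$$

Its *share* is $|A|$. Symbols $(A,B)$ and $(A',B')$ are compatible if $A\cap A'=\emptyset$ and $B\cap B'=\emptyset$.

Suppose $m$ symbols are pairwise compatible. Disjointness of the $A$'s gives $\sum_j|A_j|\le H+1$. Disjointness of the $B$'s gives $m(H+1)-\sum_j|A_j|\le K$. Thus

$$\text{pairwise compatibility implies }\ \sum_j|A_j|\in\{H,H+1\}. \tag{4}$$

**From level $r$ to level $r+1$.** A *chordless cycle* at level $r$ is a set of at least four symbols, belonging to distinct features, whose compatibility graph is a single cycle. Mark one edge of each such cycle.

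A symbol at level $r+1$ consists of a level-$r$ symbol together with one bit for every chordless cycle through it. Two such symbols are compatible if both of the following hold:

- Their level-$r$ symbols are compatible.
- For every chordless cycle through both, their bits differ if they form its marked edge, and agree otherwise.

An input $x$ consists of one level-$N$ symbol for each feature, chosen arbitrarily. It determines symbols at every lower level. Let $G_r(x)$ be their compatibility graph at level $r$, on vertex set $[m]$. By definition,

$$G_0(x)\supseteq G_1(x)\supseteq\dots\supseteq G_N(x).$$

A graph is *chordal* if it has no induced cycle of length at least four.

**Lemma 2.** *For every input $x$, at most $\binom m2$ of the graphs $G_0(x),\dots,G_{N-1}(x)$ fail to be chordal.*

*Proof.* An induced cycle of length at least four in $G_r(x)$ gives a chordless cycle of symbols. If all its edges survived in $G_{r+1}(x)$, its bits would change exactly once on going around the cycle, which is impossible. So an edge is lost at each nonchordal level. There are at most $\binom m2$ edges to lose. ∎

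### Methods 5.3: Encoding the shares

Take a vector $w\in[H+1]^m$ with sum $H$ or $H+1$. We encode it as a random input whose graphs $G_r$ are all complete.

At level zero, choose uniformly a family of disjoint sets $A_j\subseteq[H+1]$ of sizes $w_j$. Independently, choose uniformly a family of disjoint sets $B_j\subseteq[K]$ of sizes $H+1-w_j$. Both families exist because of the condition on the sum.

Suppose pairwise compatible symbols have been chosen at level $r$. A chordless cycle has no triangle, so it contains at most two of them. If it contains one, give that symbol a uniform bit. If it contains two, choose uniformly between the two pairs of bits that satisfy their constraint. Make these choices independently for all cycles. The resulting level-$(r+1)$ symbols are pairwise compatible.

**Lemma 3.** *For every $S\subseteq[m]$, the joint law of the encoded symbols of the features in $S$ depends on $w$ only through $(w_j)_{j\in S}$.*

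*Proof.* At level zero, symmetry shows that the sets indexed by $S$ are uniform disjoint families of the prescribed sizes. The ground sets do not depend on $w$.

Now condition on all the level-$r$ symbols. A cycle containing exactly one of the symbols indexed by $S$ gives it a uniform bit, whether or not the cycle also contains a chosen symbol outside $S$. A cycle containing two of them gives a uniform pair satisfying their constraint. Different cycles are independent. So the conditional law of the new symbols indexed by $S$ depends only on the old symbols indexed by $S$. Induction on $r$ finishes the proof. ∎

Let $P$ encode $u$ and let $Q_i$ encode $u^{(i)}$, with the constant label $Y=0.01$ in every case. Lemma 3 with $S=[m]\setminus\{i\}$ shows that $Q_i$ is a fault in feature $i$. This proves part 1.

Applying the same random encoding cannot increase total variation. By (3), the laws of $n$ samples from $Q_i$ and from $Q_m$ are within $n/R=1/4$. Under $Q_m$, a monitor that lists at most $\ell$ of the $4\ell$ features lists some feature $i$ with probability at most $1/4$. Under $Q_i$, it lists that feature with probability at most $1/2$. This proves part 3.

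### Methods 5.4: Testing completeness with small cliques

Set $\varepsilon=1/(300m^2(H+1))$. Lemma 1(b), after reflecting the variable, gives a polynomial $p$ of degree $d\le C_0\sqrt{m\log(1/\varepsilon)}$ with

$$p(m-1)=1,\qquad |p(k)|\le\varepsilon\quad(k=0,\dots,m-2).$$

Write $p(k)=\sum_{t=0}^d a_t\binom kt$, and put $Z=\sum_{k=0}^{m-1}p(k)\ge1/2$. For a graph $G$ on $[m]$, let $c_t(G)$ count its cliques with $t$ vertices, and define

$$V(G)=\frac1Z\sum_{t=0}^d a_t\,c_{t+1}(G).$$

**Lemma 4.** *If $G$ is complete, then $V(G)=1$. If $G$ is chordal and not complete, then $|V(G)|\le2m\varepsilon$.*

*Proof.* The vertices of a chordal graph can be ordered so that the earlier neighbors of each vertex form a clique [17]. Let $k_v$ be the number of earlier neighbors of $v$. Counting each clique at its last vertex gives $c_{t+1}(G)=\sum_v\binom{k_v}{t}$. Therefore

$$V(G)=\frac1Z\sum_vp(k_v).$$

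For the complete graph, the numbers $k_v$ are $0,\dots,m-1$, so $V(G)=1$. For any other chordal graph every $k_v$ is at most $m-2$, since $k_v=m-1$ would make the whole graph a clique. ∎

### Methods 5.5: The ensemble

Choose $N\ge m^2\max_G|V(G)|/\varepsilon$, where the maximum is over all graphs on $[m]$. This maximum does not depend on the alphabets. Define

$$\overline V(x)=\frac1N\sum_{r=0}^{N-1}V(G_r(x)),\qquad s(x)=\sum_{j=1}^m|A_j|-H,$$

where $|A_j|$ is the share of feature $j$, and set

$$f(x)=0.01+0.98\,s(x)\overline V(x).$$

**The model is bounded on every input.** By Lemma 2, the nonchordal levels contribute at most $\varepsilon$ in absolute value to $\overline V(x)$. There are two cases.

- If $G_0(x)$ is not complete, then no $G_r(x)$ is complete, and Lemma 4 gives $|\overline V(x)|\le3m\varepsilon$. Since $|s(x)|\le m(H+1)$, we get $|s(x)\overline V(x)|\le0.01$.
- If $G_0(x)$ is complete, then $s(x)\in\{0,1\}$ by (4). Lemma 4 gives $-3m\varepsilon\le\overline V(x)\le1+\varepsilon$.

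In both cases $s(x)\overline V(x)\in[-0.01,1.01]$, so $f(x)\in[0,1]$.

**The faults are harmful.** On every encoded input, $\overline V=1$. Under $P$ we have $s=0$, so the loss is zero. Under $Q_i$ we have $s=1$, so the loss is $0.98^2>0.9$. This proves part 2.

**The trees are shallow.** Each clique indicator in $\overline V$ depends on at most $d+1$ features, and $s$ is additive. So $f$ is a sum of functions of at most $d+2$ features each.

Number the symbols of each feature $1,2,\dots$, and send any other real value to a symbol by rounding down and clipping to this range. Every function of one symbol is then a linear combination of a constant and threshold indicators. Hence every function of $d+2$ symbols is a linear combination of products of at most $d+2$ threshold indicators. Each weighted product is a tree of depth at most $d+2$, and the sum of these trees lies in $[0,1]$ on all of $\mathbb R^m$.

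Finally, $1/\varepsilon=O(\ell^3n)$, so $d+2\le C\sqrt{\ell\log(2\ell n)}$. This completes the proof of Theorem 2. ∎

## Methods 6: Ensembles with limited cancellation

Recall that $\Lambda=\sum_t\max_x|f_t(x)|$.

**Theorem 3.** *(a) Let $0<\beta\le1/2$. For every bounded depth-$D$ ensemble, every $P$, and every fault in one feature with harm at least $\Delta$, a polynomial time monitor returns at most $2D$ features that include the faulty one with probability at least $1-\beta$, provided*
$$n\ \ge\ C(1+\Lambda)^4D^2\,\frac{D\log M+\log(1/\beta)}{\Delta^2}.$$

*(b) There are a random forest of two depth-$D$ trees, a law $P$ with $2D$ independent features and zero loss, and a single law $Q$ of harm $1/8$ that is a fault in each of these features. For any sample size, a monitor returning at most $\ell$ features therefore succeeds with probability at most $\ell/(2D)$ for some location of the fault.*

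*Proof.* (a) Regard $f_0=-y$ as an extra tree with no splits, so that $L=\sum_{t,t'\ge0}f_tf_{t'}$. Fix a set $J$ of $2D+1$ features. Any two decision paths miss some member of $J$. For $j\in J$, let $g_{J,j}(x,y)$ be the sum of those terms $f_tf_{t'}$ for which $j$ is the smallest member of $J$ missed by both paths of $x$. Then

$$L=\sum_{j\in J}g_{J,j},\qquad |g_{J,j}|\le(1+\Lambda)^2.$$

The function $g_{J,j}$ does not depend on $x_j$. Indeed, a path that misses $j$ is unchanged when $x_j$ changes, and a path that tests $j$ still reaches its first test of $j$.

So the shift $E_Qg_{J,j}-E_Pg_{J,j}$ is zero if $j$ is faulty. The shifts sum to $E_QL-E_PL$, so one of them has magnitude at least $2\tau'$, where $\tau'=\Delta/(4D+2)$.

There are at most $(2D+1)M^{2D+1}$ pairs $(J,j)$. By Hoeffding's inequality, with probability at least $1-\beta$ all their shifts are estimated with error below $\tau'$. While more than $2D$ suspects remain, choose $J$ among them and remove the feature whose estimated shift has the largest magnitude. On the event above, that magnitude exceeds $\tau'$, so the removed feature is not faulty.

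(b) Let $X$ be uniform on $\{-1,1\}^{2D}$. Let $a$ and $b$ be the products of its first $D$ and last $D$ entries. Take $f$ to be the average of the trees $(1+a)/2$ and $(1+b)/2$, and put $Y=f(X)$.

The fault in feature $i$ flips $X_i$ whenever $a\ne b$. On that event, which has probability $1/2$, the label is $1/2$ and the reported input is uniform on $\{a=b\}$. Otherwise nothing changes. The resulting law does not depend on $i$, and its mean loss is $\frac12\cdot\frac14=\frac18$. ∎

## Methods 7: The optimal list length

Let $\ell^*(D,M,n)$ be the smallest list length with which a monitor can succeed with probability at least $2/3$, for every bounded depth-$D$ ensemble on $M$ features, every $P$, and every fault in one feature with harm at least $1/8$.

**Corollary 1.** *If $M\ge2D^2$ and $n\ge\max\{2,(D\log M)^4\}$, then*
$$\ell^*(D,M,n)=\Theta\!\left(D+\frac{D^2}{\log n}\right),$$
*with absolute constants.*

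*Proof.* For the upper bound, apply Theorem 1 with $\beta=1/3$ and $\ell=\max\{2D,\lceil C'D^2/\log n\rceil\}$. Choose $C'$ so that the exponential factor is at most $n^{1/4}$. Since $\ell\log M=O(n^{1/2})$, the required sample size is $O(n^{3/4})$. This is at most $n$ once $n$ exceeds an absolute constant. For smaller $n$, the hypothesis bounds $M$ by a constant, and we can list every feature.

For the lower bound, we may pad our examples with constant features. Theorem 3(b) gives $\ell^*\ge4D/3$. Now let $\ell=\lfloor cD^2/\log n\rfloor$ for a small constant $c>0$. If $\ell=0$, the first bound suffices. Otherwise $4\ell\le M$ and $\log(2\ell n)\le3\log n$, so the ensemble of Theorem 2 has depth at most $D$. Hence $\ell^*\ge\ell+1>cD^2/\log n$. ∎
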